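# Algorithms for Maximizing the Savings in Network Design with Crossing Supermodular Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a directed network with nonnegative arc costs already has at least $f(S)$ arcs leaving every vertex set $S$, where $f$ is integer-valued and crossing supermodular. How much of its cost can be *saved* by deleting arcs? Melkonian and Tardos approximated the cost of the arcs that are kept, but their 2-approximation algorithm may find only an $O(1/n)$ fraction of the possible savings on $n$ vertices. A constant factor for the savings was known in the special case of strong connectivity.

We give two polynomial time algorithms for demands that are at most $k$. The first has ratio $k+1$, which is the best that follows from splitting $f$ into two intersecting supermodular functions. The second has ratio $O(\log n\log k)$ for $k\ge2$. Both ratios hold against the LP relaxation. As a consequence, for $k\ge2$, one can delete an $\Omega(1/(k\log k\log n))$ fraction of the cost of any $(k+1)$-arc-connected digraph and leave it $k$-arc-connected. This fraction is optimal up to the logarithmic factors.

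**Keywords:** Network design; Crossing supermodular functions; Removable arcs; Approximation algorithms; Basic solutions.

## 1 Introduction

We study how to prune a directed network. The input is a digraph $G=(V,E)$ on $n$ vertices, possibly with parallel arcs, rational costs $c_e\ge0$, and an integer requirement $f(S)$ for every nonempty proper subset $S$ of $V$. Let $\delta(S)$ be the set of arcs leaving $S$. We assume that $G$ meets the requirements, so that
$$b(S)=|\delta(S)|-f(S)\ge0 .$$
An arc set $R$ is *removable* if $G-R$ still meets them. Writing $y(A)=\sum_{e\in A}y_e$, the *savings problem* is the integer program
$$\text{maximize}\ \sum_{e\in E}c_ey_e \tag{1}$$
subject to
$$\begin{aligned} y(\delta(S))&\le b(S), &&\text{for each }\emptyset\ne S\subsetneq V,\\ y_e&\in\{0,1\}, &&\text{for each }e\in E.\end{aligned}$$
We denote by $P$ the polytope obtained by allowing $0\le y_e\le1$, and by $\mathrm{LP}$ the maximum of $cy$ over $P$.

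Two sets $A,B$ *cross* if $A\cap B$, $A\setminus B$, $B\setminus A$ and $V\setminus(A\cup B)$ are all nonempty. Throughout, $f$ is *crossing supermodular*: $f(A)+f(B)\le f(A\cap B)+f(A\cup B)$ whenever $A$ and $B$ cross. It is given by an oracle, together with an integer $k\ge1$ such that $f\le k$. The main special case is $f\equiv k$, where the network must stay $k$-arc-connected. Convex functions of $|S|$ are further examples.

The complementary problem of minimizing the cost that is kept is well studied. Frank [5] solved it exactly for intersecting supermodular functions. Melkonian and Tardos [13] obtained a 2-approximation for crossing supermodular functions by taking the union of two solutions of Frank's problem. Extending Jain's method [11], they also showed that every basic solution of the relaxation has a variable of value at least $1/4$. Gabow [6] improved this to $1/3$, which is tight. Hajiaghayi and Yun [9] recently broke the factor 2 for strong connectivity. These guarantees say nothing about the savings when the optimal network accounts for most of the cost of $G$. In terms of deleted arcs the union becomes an intersection, which can be almost empty (see Section 5).

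Much less is known about the savings. For strong connectivity with unit costs, Berman, DasGupta and Karpinski [2] gave a 2-approximation, whose proof carries over to arbitrary costs. They also proved MAX-SNP-hardness and a lower bound of $3/2$ on the integrality gap. Basavaraju et al. [1] studied deletion in $k$-arc-connected digraphs with the number of deleted arcs as a parameter. Chekuri, Mydlarz and Shepherd [3] bounded the gap of the related problem of packing paths in a tree by 4. For unit costs, the sparsity of basic solutions [7, 12] is useful when the savings are of order $n$ or more. To our knowledge, the approximability of (1) has not been considered for general $f$, or for $f\equiv k$ with arbitrary costs.

We prove two results. The first is a $(k+1)$-approximation that combines known rounding ideas. No argument that treats the two intersecting halves of $f$ as unrelated can do better, and on such unrelated halves the gap can be of order $\sqrt n$. The second and main result uses the interaction between the halves. It is a polynomial time algorithm that finds a removable set of cost at least $\mathrm{LP}/\alpha$, where
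$$\alpha=2+192\,\lceil\log_2k\rceil\,(1+\ln n).$$
Since we may take $k\le\max(1,|E|)$, this ratio is polylogarithmic for every crossing supermodular $f$. We do not know whether a constant ratio is possible.

Section 2 gives the first algorithm. Section 3 proves a structural property of the basic solutions of an auxiliary linear program, and Section 4 derives the second algorithm from it. Section 5 contains worst-case examples, and Section 6 discusses open problems.

## 2 The $(k+1)$-approximation Algorithm

For $y\in[0,1]^E$ define the *slack*
$$\sigma_y(S)=b(S)-y(\delta(S))=\sum_{e\in\delta(S)}(1-y_e)-f(S).$$
Let $E(A,B)$ be the set of arcs that join $A\setminus B$ and $B\setminus A$ in either direction. Counting the contribution of each arc shows that, for crossing $A$ and $B$,
$$\sigma_y(A)+\sigma_y(B)\ \ge\ \sigma_y(A\cap B)+\sigma_y(A\cup B)+\sum_{e\in E(A,B)}(1-y_e). \tag{2}$$
Separation over $P$ is therefore a crossing submodular minimization. The linear programs below can all be solved in polynomial time, with basic primal and dual solutions, by the ellipsoid method [8, 13].

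Fix a vertex $r$. Our rounding step is a deterministic form of sampling two rooted solutions independently, as in Laekhanukit, Oveis Gharan and Singh [12] and Hershkowitz, Kehne and Ravi [10]. Two successive rooted optimizations are also used in [2].

**Lemma 1** *Given $y\in P$, one can find in polynomial time a removable set of cost at least $\sum_e c_ey_e^2$.*

**Proof:** Let $P_1$ be the subset of $[0,1]^E$ defined by the constraints for the sets avoiding $r$. Let $P_2$ be defined likewise by the sets containing $r$. By Frank's theorem [5], a system $x(\delta(S))\ge f(S)$, $0\le x\le1$, has integral vertices when $f$ is integer-valued and intersecting supermodular. Substituting $x=1-y$ shows that $P_1$ is integral. The same holds for $P_2$ after reversing all arcs and complementing all sets [13].

Let $R_1$ be an integral optimum of $P_1$ for the weights $c_ey_e$. Let $R_2$ be an integral optimum of $P_2$ for the weights that equal $c_e$ on $R_1$ and zero elsewhere. Then $R_1\cap R_2$ is removable. Since $y$ lies in both polytopes,
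$$c(R_1\cap R_2)\ \ge\ \sum_{e\in R_1}c_ey_e\ \ge\ \sum_{e\in E}c_ey_e^2 .\qquad\Box$$

Our task is thus to find a point of $P$ that carries much of its value on large variables. The first algorithm mixes an optimal point with a uniform one. The uniform point is taken from [2], where $k=1$.

**Algorithm 1** *Mix-and-Round*

1. *Find an optimal point $y^*$ of $P$.*
2. *Set $u_e=1/(k+1)$ if $\{e\}$ is removable, and $u_e=0$ otherwise.*
3. *Apply Lemma 1 to $(y^*+u)/2$.*

**Theorem 1** *Algorithm 1 returns a removable set of cost at least $\mathrm{LP}/(k+1)$.*

**Proof:** If $\delta(S)$ contains a removable arc, then $b(S)\ge1$, and so $|\delta(S)|\le b(S)+k\le(k+1)b(S)$. Hence $u\in P$. An arc that is not removable leaves a set with $b(S)=0$, so it has $y_e^*=0$. For every arc we get $\big((y^*_e+u_e)/2\big)^2\ge y_e^*u_e=y_e^*/(k+1)$. $\Box$

## 3 The Structural Property of the Basic Solutions

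To do better we need large variables in prescribed places. A single large variable, as provided by [6, 13], may have negligible cost. We show that certain families of cuts can be saturated so that, on average, they use only a constant number of arcs per unit of capacity.

A set $S$ is *tight* for $y$ if $\sigma_y(S)=0$. We write $y|A$ for the vector that agrees with $y$ on the arc set $A$ and is zero elsewhere.

Let $y^*\in P$, and let $B$ be a positive integer. Let $\mathcal C_1,\dots,\mathcal C_t$ be nonempty chains, under inclusion, of nonempty subsets of $V\setminus\{r\}$. We assume that

- their largest members $U_1,\dots,U_t$, called the *tops*, are pairwise disjoint;
- every member $S$ of a chain is tight for $y^*$ and satisfies $B\le b(S)<2B$.

Let $F_i$ consist of the arcs with $y^*_e>0$ that leave some member of $\mathcal C_i$. Put $F=\bigcup_iF_i$ and $L=\bigcup_i(F_i\cap\delta(U_i))$. The arcs of $F_i$ have their tails in $U_i$. So the sets $F_i$ are disjoint, and any arc of $F$ that leaves a subset of $U_i$ belongs to $F_i$. The arcs of $F_i\setminus L$ have both ends in $U_i$.

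Consider the following system for a vector $y$ supported on $F$:
$$\begin{aligned} y|F_i&\in P, &&\text{for }i=1,\dots,t,\\ y|L&\in P,\\ y(\delta(S))&=b(S), &&\text{for each }S\in\mathcal C_1\cup\dots\cup\mathcal C_t .\end{aligned}\tag{3}$$
It is feasible, because $y^*|F$ satisfies it. Note that it does not require $y\in P$. The chains interact only through the arcs of $L$, and this is what makes the basic solutions sparse.

**Theorem 2** *Every basic solution $y$ of (3) has the following properties.*

*(a) $y/2\in P$.*

*(b) There are numbers $d_1,\dots,d_t\ge0$ with $\sum_id_i\le10Bt$ such that each $S\in\mathcal C_i$ is left by at most $2b(S)+d_i$ arcs of positive value.*

We fix such a solution $y$, and call an arc *fractional* if $0<y_e<1$. The proof has four steps.

- Uncrossing a set with the tops proves (a).
- The tight constraints of $y|F_i$ are equivalent to flow conservation in an auxiliary digraph $H_i$.
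- A set of $\mathcal C_i$ with many fractional arcs forces $H_i$ to have many independent cycles.
- The tight constraints of $y|L$ have rank at most $10Bt$. As $y$ is basic, this bounds the total number of independent cycles.

**Lemma 2** *For every nonempty proper set $T$ we have $y(\delta(T))\le2b(T)$.*

**Proof:** The tops have $\sigma_y(U_i)=0$, and their nonempty subsets have nonnegative slack because $y|F_i\in P$. So if a set crosses $U_i$, then by (2) its slack does not increase when we add $U_i$ to it. Starting from $T$, repeat this until we reach a set $T^*\ne V$ that crosses no top. Then $\sigma_y(T)\ge\sigma_y(T^*)$.

If $T^*$ lies inside a top, then $\sigma_y(T^*)\ge0$. If every top is inside $T^*$ or disjoint from it, then the only arcs of $F$ leaving $T^*$ are in $L$, and again $\sigma_y(T^*)\ge0$.

Otherwise $V\setminus T^*\subseteq U_j$ for some $j$. This top was never added, so $T^*\cap U_j=T\cap U_j$. The arcs of $L$ that leave $T^*$ have total value at most $b(T^*)$. The other arcs of $F$ that leave $T^*$ are in $F_j$ and have both ends in $U_j$. They also leave $T$, so their total value is at most $b(T)$. In all cases $\sigma_y(T)\ge-b(T)$. $\Box$

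A family is *cross-free* if no two members cross, and *laminar* if any two members are nested or disjoint. The next lemma is the standard uncrossing argument [11, 13].

**Lemma 3** *Let $p\in P$. Any cross-free family of sets tight for $p$ extends to a cross-free family $\mathcal Q$ of tight sets with the following property. On the arcs with $0<p_e<1$, the incidence vectors of the cuts $\delta(S)$, $S\in\mathcal Q$, span those of all tight sets.*

**Proof:** Take a maximal extension $\mathcal Q$. Suppose some tight set has its vector outside the span, and choose such a set $T$ crossing the fewest members of $\mathcal Q$. By maximality, $T$ crosses some $S\in\mathcal Q$. By (2), the sets $T\cap S$ and $T\cup S$ are tight, and all arcs of $E(T,S)$ have value 1. So, on the arcs in question, the vectors of $T$ and $S$ have the same sum as those of $T\cap S$ and $T\cup S$. A member of $\mathcal Q$ that crosses one of the last two sets also crosses $T$, and $S$ crosses neither. Both vectors are therefore in the span, a contradiction. $\Box$

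In the following, a circulation may take values of either sign.

**Lemma 4** *For each $i$ there is a digraph $H_i$, whose arcs are the fractional arcs of $F_i$, such that:*

*(i) every circulation $\Delta$ of $H_i$ has $\Delta(\delta(T))=0$ for all sets $T$ that are tight for $y|F_i$;*

*(ii) the net outflow of $y$ at each node of $H_i$ is an integer;*

*(iii) for each $S\in\mathcal C_i$, the nodes can be divided into two sides so that the fractional arcs of $\delta(S)$ go from the first side to the second, and no other arc joins the sides.*

**Proof:** Apply Lemma 3 to $y|F_i$ and $\mathcal C_i$ to get $\mathcal Q$. Consider the members of $\mathcal Q$ that contain the smallest set of $\mathcal C_i$ and lie inside $U_i$. Any two of them intersect and avoid $r$, so they form a chain $D_1\subset\dots\subset D_m$, which includes $\mathcal C_i$. Put $D_0=\emptyset$ and $D_{m+1}=V$, and define the *layers* $X_j=D_j\setminus D_{j-1}$ for $1\le j\le m+1$. Every arc of $F_i$ goes from a layer to a strictly higher one.

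Let $T$ be any other member of $\mathcal Q$. Suppose first that both $T$ and $V\setminus T$ meet at least two layers. Since $T$ crosses no $D_j$, there is an index $2\le j\le m$ such that one of these two sets lies in $X_1\cup\dots\cup X_j$ and the other in $X_j\cup\dots\cup X_{m+1}$. If $T$ were the lower one, it would belong to the chain. So $T$ is the upper one, no arc of $F_i$ leaves it, and we can ignore it. Two cases remain.

- $T$ lies inside a layer. The arcs of $F_i$ that leave $T$ are those with tail in $T$. We call $T$ a *tail set*.
- $V\setminus T$ lies inside a layer. The arcs of $F_i$ that leave $T$ are those with head in $V\setminus T$. We call $V\setminus T$ a *head set*.

The tail sets inside one layer do not cross and do not cover $V$, so they are laminar. The same holds for the head sets.

Give $H_i$ one node for each layer, each tail set and each head set. A fractional arc $uv$ starts at the smallest tail set containing $u$, or at the layer of $u$ if there is none. It ends at the smallest head set containing $v$, or at the layer of $v$ if there is none.

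Let $\Delta$ be any vector on these arcs. For a tail set $T$, the value $\Delta(\delta(T))$ is the total net outflow at the tail sets contained in $T$. For a head set $V\setminus T$, it is the total net inflow at the head sets contained in $V\setminus T$. For $T=D_j$, it is the total net outflow at all nodes belonging to the first $j$ layers, and no arc enters this group of nodes. This proves (i) and (iii).

Conversely, the net outflow at a single node is an integer combination of these values. For a tail or head set, subtract the values of its children in the laminar family. For the layer $X_j$, take the difference between $D_j$ and $D_{j-1}$ and subtract the net outflows at the other nodes of the layer. The fractional arcs leaving a tight set have integer total value, so (ii) follows. $\Box$

Let $d_i$ be the dimension of the space of circulations of $H_i$.

**Lemma 5** *Each $S\in\mathcal C_i$ is left by at most $2b(S)+d_i$ arcs of positive value.*

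**Proof:** Let $A$ be the set of fractional arcs in $\delta(S)$. Each weak component of $H_i-A$ lies on one side of the cut in Lemma 4(iii). If a component is incident with $A$, then all its incident arcs of $A$ point the same way. By Lemma 4(ii), their total value is a positive integer. Hence at most $2y(A)$ components are incident with $A$.

Contracting the components leaves the arcs of $A$ on at most $2y(A)$ non-isolated nodes. Contraction does not increase the dimension of the circulation space, so $|A|-2y(A)\le d_i$. The set $S$ is also left by exactly $b(S)-y(A)$ arcs of value 1. Adding the two counts proves the lemma. $\Box$

It remains to bound the number of independent constraints that couple the chains.

**Lemma 6** *Restricted to the fractional arcs of $L$, the incidence vectors of the cuts that are tight for $y|L$ have rank at most $10Bt$.*

**Proof:** In this proof "arc" means a fractional arc of $L$. The total value of these arcs is at most $M=\sum_ib(U_i)<2Bt$.

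We use the following observation three times. *A laminar family of arc sets, each of integer total value, has rank at most $M$.* Indeed, removing from each member its children gives disjoint sets that span the same space, and each nonempty one has value at least 1.

The tops are tight for $y|L$. Extend them to a family $\mathcal Q$ as in Lemma 3. Every arc leaves the top that contains its tail. We divide the sets $T\in\mathcal Q$ into three cases.

**Case 1:** *$T$ lies inside a top.* The arcs leaving $T$ are those with tail in $T$. These sets $T$ avoid $r$, so they are laminar. Their rank is at most $M$.

**Case 2:** *$V\setminus T$ lies inside a top, or is disjoint from all tops.* The arcs leaving $T$ are those with head in $V\setminus T$. Two complements of the first kind both avoid $r$, two of the second kind both avoid $U_1$, and complements of different kinds are disjoint. So the complements are laminar, and the rank is at most $M$.

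**Case 3:** *All other sets.* Since $T$ crosses no top, each top is inside $T$ or disjoint from it. Call $J(T)=\{i:U_i\subseteq T\}$ the *trace* of $T$. It is a proper subset of $\{1,\dots,t\}$. If it is empty, no arc leaves $T$, so we consider only nonempty traces.

The traces form a cross-free family. Those avoiding the index 1 are laminar, and so are the complements of the others. Hence there are at most $4t$ traces.

Sets with the same trace $J$ intersect and miss a common top, so they are nested. Let $T_J^-$ and $T_J^+$ be the smallest and the largest. For $T$ of trace $J$, let $A(T)$ be the set of arcs that leave $T_J^-$ and have their head in $T$. The arcs leaving $T$ are exactly those that leave $T_J^-$ and are not in $A(T)$. Thus the sets $A(T)$ for a fixed trace form a chain, and each has integer total value.

We claim that the chains for different traces $J$ and $J'$ are disjoint. Suppose that an arc $e$ lies in both $A(T_J^+)$ and $A(T_{J'}^+)$. It leaves both $T_J^-$ and $T_{J'}^-$, so these two sets are nested, say with $J\subsetneq J'$. Now compare $T_J^+$ with $T_{J'}^-$. The tail of $e$ is in both, and its head is only in the first. A top with index in $J'\setminus J$ is only in the second, and a top with index outside $J'$ is in neither. So the two sets cross, a contradiction.

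The sets $A(T)$ are therefore laminar. Together with the cuts of the sets $T_J^-$ they span the vectors of Case 3, whose rank is thus at most $M+4t$.

The total rank is at most $3M+4t\le10Bt$. $\Box$

**Proof of Theorem 2:** Part (a) is Lemma 2. By Lemma 5, part (b) follows if $\sum_id_i\le10Bt$. The sums of circulations of $H_1,\dots,H_t$ form a space of dimension $\sum_id_i$. If this exceeds $10Bt$, then by Lemma 6 the space contains a vector $\Delta\ne0$ that preserves all tight cut constraints of $y|L$. By Lemma 4(i), it also preserves those of every $y|F_i$, including the equations in (3). Since $\Delta$ is supported on fractional arcs, both $y+\varepsilon\Delta$ and $y-\varepsilon\Delta$ satisfy (3) for small $\varepsilon>0$. This is impossible for a basic solution. $\Box$

## 4 The $O(\log n\log k)$-approximation Algorithm

We use an optimal dual solution to decide which chains to saturate. The dual of the relaxation is
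$$\text{minimize}\ \sum_Sb(S)z_S+\sum_ew_e \tag{4}$$
subject to $z,w\ge0$ and
$$w_e+\sum_{S:\,e\in\delta(S)}z_S\ge c_e,\qquad\text{for each }e\in E.$$

**Lemma 7** *An optimal solution of (4) in which the sets with $z_S>0$ are cross-free can be found in polynomial time.*

**Proof:** We use a standard perturbation. Replace $b(S)$ by $b(S)+\varepsilon|S|\,|V\setminus S|$. Inequality (2) becomes strict for every crossing pair, so two tight sets of a feasible point never cross. By complementary slackness, every optimal dual solution of the perturbed program has cross-free support. The dual feasible region does not depend on $\varepsilon$, and its basic solutions have polynomial size. Hence, for a sufficiently small $\varepsilon>0$ of polynomial size, a basic optimum of the perturbed dual is optimal for (4). $\Box$

The next lemma extracts disjoint chains of comparable weight from a laminar family.

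**Lemma 8** *Let $\mathcal L$ be a nonempty laminar family of nonempty subsets of $V$, with weights $z_S>0$ of total $Z$. In polynomial time one can find $\tau>0$ and $t$ chains in $\mathcal L$ with disjoint tops, each of weight at least $\tau$, such that $t\tau\ge Z/(1+\ln n)$.*

**Proof:** Let $h(S)$ be the maximum weight of a chain with top $S$. For $\tau>0$, consider the minimal members of $\mathcal L$ with $h(S)\ge\tau$, and let $t(\tau)$ be their number. They are disjoint, so $t(\tau)\le n$. A set $S$ is one of them exactly when $h(S)-z_S<\tau\le h(S)$. Therefore $\int_0^\infty t(\tau)\,d\tau=Z$.

Let $\mu$ be the maximum of $\tau\,t(\tau)$, which is attained at one of the values $h(S)$. We have $t(\tau)=0$ for $\tau>\mu$, and so
$$Z\le\int_0^\mu\min(n,\mu/\tau)\,d\tau=\mu(1+\ln n).$$
For the maximizing $\tau$, take a heaviest chain below each of the minimal sets. $\Box$

**Algorithm 2** *Chain Rounding*

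1. *Find an optimal point $y^*$ of $P$ and a dual solution $(z,w)$ as in Lemma 7. Make $y^*$ a candidate.*
2. *Divide the sets with $z_S>0$ and $1\le b(S)<k$ into at most $2\lceil\log_2k\rceil$ classes. The class of $S$ is determined by whether $r\in S$, and by the power $B$ of two with $B\le b(S)<2B$.*
3. *For each nonempty class, find chains by Lemma 8 and a basic solution $y$ of (3). Make $y/2$ a candidate. If the sets of the class contain $r$, first reverse all arcs and complement all sets.*
4. *Apply Lemma 1 to every candidate, and return the removable set of largest cost.*

Reversing the arcs and replacing $f(S)$ by $f(V\setminus S)$ preserves both $P$ and crossing supermodularity. So in Step 3 each class is a cross-free family of sets avoiding $r$, and hence is laminar. Its members are tight for $y^*$ by complementary slackness. Thus Lemma 8 and Theorem 2 apply, and all candidates lie in $P$.

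**Theorem 3** *Algorithm 2 runs in polynomial time and returns a removable set of cost at least $\mathrm{LP}/\alpha$, where $\alpha=2+192\lceil\log_2k\rceil(1+\ln n)$.*

**Proof:** Each step takes polynomial time, since separating over (3) needs only $t+1$ separations over $P$. Let $q$ be the cost of the output. By Lemma 1, $q\ge\sum_ec_ep_e^2$ for every candidate $p$. Complementary slackness gives
$$c_e=w_e+\sum_{S:\,e\in\delta(S)}z_S\qquad\text{whenever }y_e^*>0. \tag{5}$$

First consider the candidate $y^*$. If $w_e>0$, then $y_e^*=1$. If $z_S>0$ and $b(S)\ge k$, then $|\delta(S)|\le2b(S)$ and $y^*(\delta(S))=b(S)$. The Cauchy–Schwarz inequality then gives $\sum_{e\in\delta(S)}(y_e^*)^2\ge b(S)/2$. By (5),
$$\sum_ew_e+\sum_{S:\,b(S)\ge k}b(S)z_S\ \le\ 2q. \tag{6}$$

Next consider a class $\mathcal L$ with parameter $B$ and total weight $Z$. Let $\tau$, the chains $\mathcal C_1,\dots,\mathcal C_t$ and the vector $y$ be those of Step 3. For $S\in\mathcal C_i$, Theorem 2(b) and Cauchy–Schwarz give
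$$\sum_{e\in\delta(S)}y_e^2\ \ge\ \frac{b(S)^2}{2b(S)+d_i}\ \ge\ \frac{B^2}{2B+d_i}.$$
The support of $y$ is contained in that of $y^*$, so (5) applies to it. Each chain has weight at least $\tau$, and the average of the $d_i$ is at most $10B$. By convexity,
$$\sum_ec_ey_e^2\ \ge\ \tau\sum_{i=1}^t\frac{B^2}{2B+d_i}\ \ge\ \frac{\tau tB}{12}\ \ge\ \frac{ZB}{12(1+\ln n)}.$$
The candidate $y/2$ achieves a quarter of this value. Hence
$$\sum_{S\in\mathcal L}b(S)z_S\ \le\ 2BZ\ \le\ 96(1+\ln n)\,q. \tag{7}$$
Adding (6) and the inequalities (7) for all classes bounds the dual objective, which equals $\mathrm{LP}$, by $\alpha q$. $\Box$

**Corollary 1** *Let $k,h\ge1$, and let $G$ be a $(k+h)$-arc-connected digraph with nonnegative costs. One can find in polynomial time an arc set $R$ such that $G-R$ is $k$-arc-connected and*
$$c(R)\ \ge\ \frac{h}{k+h}\cdot\frac{c(E)}{\alpha}.$$

**Proof:** For $f\equiv k$, the constant vector $h/(k+h)$ lies in $P$. $\Box$

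For comparison, packing branchings in both directions by Edmonds' theorem [4] gives the fraction $(h/(k+h))^2$. For $h=1$, the corollary replaces the resulting factor $(k+1)^2$ by $(k+1)\alpha$.

## 5 Worst-case examples

**The union algorithm can miss the savings.** Take $f\equiv1$ on a bidirected cycle with $n\ge3$ vertices. Give cost 2 to one pair of opposite arcs and cost 1 to all other arcs. For every root, the cheapest in-branching and out-branching avoid the expensive pair, and together they use all the other arcs. So the 2-approximation algorithm of [13] saves 4. Keeping one directed Hamiltonian cycle saves $n+1$.

**Unrelated halves have gap $k+1$.** Let $m=k+1$. Take two vertices $r,s$ and $m^2$ vertex-disjoint arcs $u_{ij}v_{ij}$ of unit cost, for $1\le i,j\le m$. Define two families of sets.

- A member of $\rho_1$ consists of $s$ and, for each row $i$, an initial segment of $u_{i1},v_{i1},\dots,u_{im},v_{im}$.
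- A member of $\rho_2$ consists of $r$ and, for each column $j$, an initial segment of $u_{1j},v_{1j},\dots,u_{mj},v_{mj}$.

Impose the requirement $f(S)=|\delta(S)|-1\le k$ on these sets only. Each family is closed under union and intersection. No arc enters a member, so $f$ is modular on each family. The members of $\rho_1$ avoid $r$ and those of $\rho_2$ contain it. Hence both halves are integral, and the arguments of Section 2 apply.

The constant vector $1/m$ is feasible and has value $m$. However, two arcs in different rows leave a common member of $\rho_1$, and two arcs in different columns leave a common member of $\rho_2$. So only one arc can be removed. The gap is $k+1$ on $2(k+1)^2+2$ vertices. Any improvement on Theorem 1 must therefore use the supermodular inequality between sets containing $r$ and sets avoiding it, as Section 3 does.

**The fraction in Corollary 1.** Take a directed cycle with $k+h$ unit-cost copies of every arc. At most $h$ copies of each arc can be deleted. So the corollary is optimal up to the factor $\alpha$.

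## 6 Concluding remarks

Together, the two algorithms bound the integrality gap of (1) by $\min(k+1,\alpha)$. The best lower bound we know is $3/2$ [2], and it is open whether the gap is bounded by a constant.

The two logarithms have different sources. The factor $\log k$ comes from treating one scale of $b$ at a time. The factor $\log n$ comes from Lemma 8, which we need because Theorem 2 controls only the unweighted average of the numbers $d_i$. A bound that is sublinear in $k$ and independent of $n$ would already be interesting. In particular, does every $(k+1)$-arc-connected digraph have an arc set carrying an $\Omega(1/k)$ fraction of the cost whose deletion leaves it $k$-arc-connected?
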